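\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{Optimal Rates and a Sharp Consistency Threshold for Parameter Estimation from a Single Recurrent Tumor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the dynamics of drug resistance can be inferred from one recurrent tumor. In the two-type birth-death model of Leder, Sun, Wang and Zhang, a known number $n$ of sensitive cells with net growth rate $\lambda_0<0$ found resistant clones with net growth rate $\lambda_1>0$, at mutation rate $n^{-\alpha}$ with $0<\alpha<1$. We assume that all birth and death rates are positive, and that the recurrence time, the number of remaining sensitive cells and all clone sizes are observed exactly. Consistent estimators were known for $\alpha<-\lambda_1/\lambda_0$, with no convergence rate for $\alpha$ or for the resistant birth rate $r_1$. We construct explicit estimators of $\alpha,\lambda_0,\lambda_1$ and $r_1$ and prove that they attain the minimax rates, including logarithmic factors, throughout the parameter space. The first three are always consistent. The estimator of $r_1$ is consistent when $\alpha<\max\{-\lambda_1/\lambda_0,1/3\}$, which includes tumors with no sensitive cells left. Outside this region, every estimator of $r_1$ is inconsistent at almost every parameter value.
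\end{abstract}

\section{Introduction}

A tumor that shrinks under therapy often returns, because some of its cells acquire resistance while the rest are dying. The recurrent tumor is then a mixture of resistant clones founded at different times. Their sizes reflect how fast the drug acted, how often resistance arose, and how quickly resistant cells divide and die. Since a patient may provide only one sample, it matters which of these quantities a single observation can reveal, and with what precision.

Two-type branching processes are a standard description of this situation. Foo and Leder \cite{FL} analyzed the times at which a declining population turns around and at which resistant cells take over. Hanagal, Leder and Wang \cite{HLW} studied large deviations of the recurrence time, and Leder and Wang \cite{LW} computed the expected clonal diversity at recurrence.

The closest work to ours is that of Leder, Sun, Wang and Zhang \cite{LSWZ}. From the recurrence time, the number of sensitive cells, the number of clones and Simpson's Index of one tumor, they built consistent estimators of the growth rates $\lambda_0,\lambda_1$, the resistant birth rate $r_1$ and the mutation exponent $\alpha$. Their theorem requires $\alpha<-\lambda_1/\lambda_0$, so that sensitive cells are still present at recurrence. They bounded the convergence rates for $\lambda_0$ and $\lambda_1$ and left the rate for $r_1$ open. Leder, Wang and Zhang \cite{LWZ} later obtained consistent estimators in a model with a carrying capacity and pre-existing resistance. That work also requires sensitive cells to persist, and it does not estimate $r_1$.

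Related results are available for the clonal structure of branching populations. Nicholson and Antal \cite{NA} described clone size distributions for general wild-type growth, and Bonnet and Leman \cite{BL} studied the site frequency spectrum of a rescued population. For expanding populations, Gunnarsson, Leder and Zhang \cite{GLZ} derived consistent estimators from the neutral spectrum, and Ahmed, Foo and Leder \cite{AFL} proved asymptotic normality for estimators of a fitness advantage based on small clones. We know of no earlier lower bounds for estimation in the recurrence model.

In this work we use the model of \cite{LSWZ}, with positive birth and death rates and exactly observed data, and we strengthen its main theorem in three ways. First, we give one set of explicit estimators for the entire parameter space, with a convergence rate for each of $\alpha,\lambda_0,\lambda_1,r_1$. Second, we prove that no estimator has a better rate in the local minimax sense. Third, we show that the exact condition for consistent estimation of $r_1$ is, up to a null set of parameters,
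\begin{equation}\label{eq:threshold}
\alpha<\max\left\{-\frac{\lambda_1}{\lambda_0},\ \frac13\right\}.
\end{equation}
We also prove asymptotic normality of the estimators of $r_1,\lambda_1,\alpha$ under \eqref{eq:threshold} when $\lambda_0\ne-3\lambda_1$, and we show that the birth rate of sensitive cells has no consistent estimator. The estimators come from an exact linear recursion for the binomial moments of the clone sizes. The lower bounds rest on an approximation, in total variation, of the law of the tumor at the random recurrence time.

Section 2 describes the model and the known results. Section 3 states our theorems, and Section 4 discusses their scope. The proofs are in Section 5.

\section{Model and Previous Results}

\subsection{The Recurrence Model}

The number of sensitive cells $Z_0^n(t)$ is a linear birth-death process with $Z_0^n(0)=n$, birth rate $r_0$, death rate $d_0$ and $\lambda_0=r_0-d_0$. Given this process, resistant clones are founded at the points of a Poisson process of intensity $n^{-\alpha}Z_0^n(t)$. Each clone starts from one cell and evolves independently, with birth rate $r_1$, death rate $d_1$ and $\lambda_1=r_1-d_1$. The total number of resistant cells is $Z_1^n(t)$, with $Z_1^n(0)=0$, and the recurrence time is
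\[
\gamma_n=\inf\{t\ge0:Z_1^n(t)\ge n\}.
\]
The integer $n$ is known. The unknown parameter $\theta=(\alpha,r_0,d_0,r_1,d_1)$ lies in
\[
\Theta=\{0<\alpha<1,\ 0<r_0<d_0,\ 0<d_1<r_1\}.
\]
We use the notation
\[
\rho=-\frac{\lambda_0}{\lambda_1},\qquad \kappa=\frac{r_1}{\lambda_1}>1,\qquad \sigma_0^2=\frac{r_0+d_0}{|\lambda_0|},\qquad A_n=\frac{n^{1-\alpha}}{r_1},\qquad V(t)=\kappa(e^{\lambda_1t}-1).
\]

\subsection{Observable Data at Recurrence}

Let $N_k(t)$ be the number of clones with exactly $k$ cells at time $t$, and let $\bN(t)=(N_k(t))_{k\ge1}$. The data are
\[
\mathcal D_n=\big(\gamma_n,\ Z_0^n(\gamma_n),\ \bN(\gamma_n)\big),
\]
with a fixed dummy value if $\gamma_n=\infty$. An estimator is a measurable function of $n$ and $\mathcal D_n$. For a finitely supported configuration $x=(x_k)_{k\ge1}$, we write $|x|=\sum_kkx_k$ for its number of cells and $I(x)=\sum_kx_k$ for its number of clones.

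We summarize the clone sizes by their binomial moments
\[
S_j(t)=\sum_{k\ge1}\binom kjN_k(t),\qquad j\ge1.
\]
Thus $S_1(\gamma_n)=n$, and Simpson's Index at recurrence is $(2S_2(\gamma_n)+n)/n^2$.

\subsection{Previous Results}

Let $g_v(k)=v^{k-1}/(1+v)^k$, $k\ge1$, be the geometric law with mean $1+v$. By Kendall's formula \cite{K}, a linear birth-death process $X$ with $X(0)=1$, birth rate $r$ and net growth rate $\lambda\neq0$ satisfies
\begin{equation}\label{eq:kendall}
\PP(X(t)=k)=\frac{e^{\lambda t}}{1+v}\,g_v(k)\quad(k\ge1),\qquad v=\frac r\lambda(e^{\lambda t}-1).
\end{equation}
The mean population sizes are
\[
\Phi_0^n(t)=ne^{\lambda_0t},\qquad \Phi_1^n(t)=n^{1-\alpha}\frac{e^{\lambda_1t}-e^{\lambda_0t}}{\lambda_1-\lambda_0},
\]
and $\zeta_n$ denotes the solution of $\Phi_1^n(\zeta_n)=n$.

For $\alpha\rho<1$, Theorem 4 of \cite{LSWZ} provides consistent estimators of $\lambda_0,\lambda_1,r_1$ and $\alpha$. Its proof bounds the error by $o_P(n^{-u})$, where
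\begin{equation}\label{eq:old}
u<\min\Big\{\frac{1-\alpha}2,\frac{1-\alpha\rho}2\Big\}\ \text{ for }\lambda_0,\qquad
u<\min\Big\{\frac{1-\alpha}4,\frac{\alpha\rho}2,\frac{1-\alpha\rho}2\Big\}\ \text{ for }\lambda_1.
\end{equation}
We use these results only for comparison.

\section{Theoretical Results}

We first describe the data at recurrence, then construct the estimators, and finally prove that their rates are optimal. With $\bar\rho=\min\{\rho,3\}$, the rates are expressed through
\[
a_n=n^{-(1-\alpha)/2},\qquad b_n=\min\{1,n^{-(1-\alpha\bar\rho)/2}\},\qquad \varepsilon_n=\max\{a_n\log n,\ b_n\}.
\]

\subsection{Limit Theorems for the Observable Data}

Let $\nu_k(t)=\EE N_k(t)$ and $F_j(t)=\EE S_j(t)$, so that $F_1=\Phi_1^n$. Clones of age $s$ at time $t$ were founded at mean rate $n^{1-\alpha}e^{\lambda_0(t-s)}$. We integrate \eqref{eq:kendall} against this rate, substitute $v=V(s)$, and use $\sum_k\binom kjg_v(k)=(1+v)v^{j-1}$. With $V=V(t)$, this gives
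\begin{equation}\label{eq:nu}
\nu_k(t)=A_n\int_0^V\Big(\frac{v+\kappa}{V+\kappa}\Big)^{\rho}\frac{g_v(k)}{1+v}\,dv,\qquad
F_j(t)=A_n\int_0^V\Big(\frac{v+\kappa}{V+\kappa}\Big)^{\rho}v^{j-1}\,dv.
\end{equation}
Mixture formulas of this kind are classical; see \cite{NA}. The following consequence holds exactly for every $n$.

\begin{proposition}\label{prop:rec}
For $t>0$ and $j\ge1$, with $V=V(t)$ and $F_j=F_j(t)$,
\[
(j+2+\rho)F_{j+2}=\big((j+1)(V-\kappa)+\rho V\big)F_{j+1}+j\kappa VF_j.
\]
\end{proposition}
\begin{proof}
The derivative of $v^j(v+\kappa)^{\rho+1}$ is $(v+\kappa)^\rho\big((j+1+\rho)v^j+j\kappa v^{j-1}\big)$. Integration over $[0,V]$ gives $(j+1+\rho)F_{j+1}+j\kappa F_j=A_n(V+\kappa)V^j$. Subtract $V$ times this identity from the identity for $j+1$.
\end{proof}

\begin{theorem}[Binomial moments at recurrence]\label{thm:mom}
For every $\theta\in\Theta$ we have $\gamma_n-\zeta_n=O_P(a_n)$ and
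\[
\left(\frac{S_j(\gamma_n)-F_j(\gamma_n)}{\sqrt{A_n}\,V(\gamma_n)^j}\right)_{1\le j\le6}\Rightarrow\mathcal N(0,\Sigma),\qquad
\Sigma_{ij}=\binom{i+j}{i}\frac1{\rho+i+j}.
\]
The matrix $\Sigma$ is positive definite.
\end{theorem}
\begin{proof} See Section \ref{sec:mom}. \end{proof}

For lower bounds we need the whole law of the data. Let $\pi_n$ be the law of $(\gamma_n,\bN(\gamma_n))$, and let $p_t(x)=\prod_ke^{-\nu_k(t)}\nu_k(t)^{x_k}/x_k!$. We write $\|\cdot\|$ for the total variation norm of a signed measure.

\begin{theorem}[Law of the recurrent tumor]\label{thm:law}
For every $\theta\in\Theta$ we have $\|\pi_n-G_n\|\to0$, where
\[
G_n(dt,x)=\lambda_1n\,p_t(x)\,1_{\{|x|=n,\ 0\le t\le\zeta_n+1\}}\,dt.
\]
\end{theorem}
\begin{proof} See Section \ref{sec:law}. \end{proof}

\subsection{Estimators for the Model Parameters}

Write $S_j=S_j(\gamma_n)$ and $Z_0=Z_0^n(\gamma_n)$. Guided by Proposition \ref{prop:rec}, let $(w_1,\dots,w_4)$ solve the linear system
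\begin{equation}\label{eq:system}
(j+2+w_1)S_{j+2}=\big((j+1)w_2+w_3\big)S_{j+1}+jw_4S_j,\qquad j=1,2,3,4.
\end{equation}
Put $\hat\rho=w_1$, $\hat V=w_3/w_1$ and $\hat\kappa=\max\{1,\tilde\kappa\}$, where
\begin{equation}\label{eq:kappa}
\tilde\kappa=\begin{cases}
\hat V\big/\big((n/Z_0)^{1/\hat\rho}-1\big)&\text{if }\hat\rho\le3\text{ and }Z_0>0,\\
w_4/\hat V&\text{if }\hat\rho>3\text{ and }\hat V^3\le n,\\
1&\text{otherwise.}
\end{cases}
\end{equation}
The estimators are
\begin{gather*}
\hat\lambda_1=\frac1{\gamma_n}\log\Big(1+\frac{\hat V}{\hat\kappa}\Big),\qquad
\hat\lambda_0=-\hat\rho\hat\lambda_1,\qquad
\hat r_1=\hat\kappa\hat\lambda_1,\qquad \hat d_1=\hat r_1-\hat\lambda_1,\\
\hat\alpha=\log_n\frac{e^{\hat\lambda_1\gamma_n}-e^{\hat\lambda_0\gamma_n}}{\hat\lambda_1-\hat\lambda_0}.
\end{gather*}
These expressions are well defined with probability tending to one, and otherwise we set the estimators to zero. When the first line of \eqref{eq:kappa} applies and $\tilde\kappa\ge1$, we have $\hat\lambda_0=\gamma_n^{-1}\log(Z_0/n)$, which is the estimator of $\lambda_0$ from \cite{LSWZ}.

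To each target $\psi$ we assign a rate $\delta_n^\psi(\theta)$:
\[
\delta_n^{\lambda_0}=\frac{b_n}{\log n},\qquad
\delta_n^{\lambda_1}=\delta_n^{\alpha}=\frac{\varepsilon_n}{\log n},\qquad
\delta_n^{r_1}=\delta_n^{d_1}=\varepsilon_n.
\]

\begin{theorem}[Convergence rates]\label{thm:upper}
For every compact $K\subset\Theta$ and every $\psi\in\{\lambda_0,\lambda_1,\alpha,r_1,d_1\}$,
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in K}\PP_\theta\big(|\hat\psi-\psi|>L\,\delta_n^\psi(\theta)\big)=0.
\]
In particular, $\hat\lambda_0,\hat\lambda_1$ and $\hat\alpha$ are consistent on all of $\Theta$. Under \eqref{eq:threshold}, $\hat r_1$ and $\hat d_1$ are also consistent, and $n^{-\hat\alpha}/n^{-\alpha}\to1$ in probability.
\end{theorem}
\begin{proof} See Section \ref{sec:upper}. \end{proof}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
Regime&$\lambda_0$&$\lambda_1,\ \alpha$&$r_1,\ d_1$\\\hline
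$\rho\le1$&$n^{-(1-\alpha\rho)/2}/\log n$&$n^{-(1-\alpha)/2}$&$n^{-(1-\alpha)/2}\log n$\\
$1<\rho\le3,\ \alpha<1/\rho$&$n^{-(1-\alpha\rho)/2}/\log n$&$n^{-(1-\alpha\rho)/2}/\log n$&$n^{-(1-\alpha\rho)/2}$\\
$\rho>3,\ \alpha<1/3$&$n^{-(1-3\alpha)/2}/\log n$&$n^{-(1-3\alpha)/2}/\log n$&$n^{-(1-3\alpha)/2}$\\
$\alpha\ge\max\{1/\rho,1/3\}$&$1/\log n$&$1/\log n$&$1$
\end{tabular}
\caption{The rates $\delta_n^\psi$ for large $n$.}\label{tab}
\end{table}

Table \ref{tab} lists the rates. The first simulation of \cite{LSWZ} has $\alpha=1/2$ and $\rho=1$. There \eqref{eq:old} gives exponents $u<1/8$ for $\lambda_1$, whereas Theorem \ref{thm:upper} gives $n^{-1/4}$ for $\lambda_1$ and $n^{-1/4}\log n$ for $r_1$.

\begin{remark}
Consistency alone for $\alpha,\lambda_1,\lambda_0$ without sensitive cells could also be deduced from the limit theorems of \cite{LSWZ}, starting from the estimator $1-\log_nI(\bN(\gamma_n))$ used in \cite{LWZ}. The main content of Theorem \ref{thm:upper} lies in the rates and in the estimation of $r_1$.
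\end{remark}

\begin{remark}
The number $1/3$ has a simple interpretation. For given $A_n$, $V$ and $\rho$, the parameter $\kappa$ changes the moments in \eqref{eq:nu} by a relative amount of order $1/V\asymp n^{-\alpha}$. The relative noise is $n^{-(1-\alpha)/2}$, which is smaller exactly when $\alpha<1/3$.
\end{remark}

To describe the limit law, define a $4\times4$ matrix $M$ and a $4\times6$ matrix $B$ by
\begin{align*}
(My)_j&=-\frac{y_1}{j+2+\rho}+\frac{(j+1)y_2+y_3}{j+1+\rho}+\frac{jy_4}{j+\rho},\\
(Bz)_j&=(j+2+\rho)z_{j+2}-(j+1+\rho)z_{j+1}.
\end{align*}
Lemma \ref{lem:system} shows that $\Gamma=M^{-1}B\Sigma(M^{-1}B)^{\top}$ exists and is positive definite.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Suppose that $\theta\in\Theta$ satisfies \eqref{eq:threshold} and $\rho\ne3$. Let
\[
s_n=\begin{cases}
\rho^{-1}\alpha\log n\,\sqrt{\Gamma_{11}/A_n}&\text{if }\rho\le1,\\
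\rho^{-1}\sigma_0/\sqrt{\Phi_0^n(\zeta_n)}&\text{if }1<\rho<3,\\
\kappa^{-1}V(\zeta_n)\sqrt{\Gamma_{44}/A_n}&\text{if }\rho>3.
\end{cases}
\]
Then $s_n\asymp\varepsilon_n$ and, for a standard normal variable $\xi$,
\[
\frac1{s_n}\Big(\frac{\hat r_1-r_1}{r_1},\ \zeta_n(\hat\lambda_1-\lambda_1),\ (\hat\alpha-\alpha)\log n\Big)\Rightarrow(\xi,-\xi,-\xi).
\]
\end{theorem}
\begin{proof} See Section \ref{sec:upper}. \end{proof}

\subsection{Optimality of the Rates and of the Threshold}

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(a)] Let $\theta\in\Theta$, let $O$ be a neighborhood of $\theta$, and let $\psi\in\{\lambda_0,\lambda_1,\alpha,r_1,d_1\}$. There are $\eta>0$ and $\theta_n'\in O$ with $\delta_n^\psi(\theta_n')\asymp\delta_n^\psi(\theta)$ such that every sequence of estimators $T_n$ satisfies
\[
\liminf_{n\to\infty}\ \max_{\vartheta\in\{\theta,\theta_n'\}}\PP_\vartheta\big(|T_n-\psi(\vartheta)|\ge\eta\,\delta_n^\psi(\vartheta)\big)\ge\frac13.
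\]
\item[(b)] For every sequence of estimators $T_n$, the set of $\theta\in\Theta$ that violate \eqref{eq:threshold} and for which $T_n-r_1\to0$ in $\PP_\theta$-probability has Lebesgue measure zero. The same holds with $d_1$ or $\alpha\log n$ in place of $r_1$.
\item[(c)] If $\theta,\theta'\in\Theta$ have the same $\alpha,\lambda_0,r_1,d_1$ but different $r_0$, then no estimator of $r_0$ is consistent at both.
\end{itemize}
\end{theorem}
\begin{proof} See Section \ref{sec:lower}. \end{proof}

An exceptional set in (b) is unavoidable, since a constant estimator is consistent wherever it equals the true value.

\section{Summary and Discussion}

Theorems \ref{thm:upper} and \ref{thm:lower} give the optimal order of accuracy for $\alpha,\lambda_0,\lambda_1,r_1,d_1$ at every point of $\Theta$, and they show that $r_0$ and $d_0$ cannot be consistently separated. When the drug acts slowly ($\rho<3$), our estimators read the time scale from the remaining sensitive cells. When it acts quickly ($\rho>3$), the clone sizes and the recurrence time already achieve the optimal rate. If \eqref{eq:threshold} fails, tumors whose resistant cells divide at different rates can produce nearly the same data.

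The results have limitations. The upper bounds assume exact clone sizes, which sequencing does not provide. The lower bounds remain valid under any measurement error whose mechanism does not depend on $\theta$, because such error cannot increase total variation distances. We prove optimality of rates, not of constants. The system \eqref{eq:system} uses six moments, so the constants may be large, and we have not studied finite-sample performance. For $1<\rho<3$, the limiting variance involves $\sigma_0$, which has no consistent estimator by Theorems \ref{thm:upper} and \ref{thm:lower}(c). Efficient estimators, and extensions to pre-existing resistance or random fitness, are natural next problems.

\section{Appendix}

\subsection{Preliminary Results}

In the proofs, $\theta$ may depend on $n$ within a compact set $K\subset\Theta$. By passing to subsequences we assume that it converges, and limiting quantities such as $\Sigma$ are evaluated at its limit. This makes all estimates uniform on $K$. The positive constants $c,C$ depend only on $K$, and $n$ is taken sufficiently large. We drop the index $n$ from $\gamma_n,\zeta_n,A_n,Z_i^n$ and $\Phi_0^n$.

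Let $\tau=\lambda_1^{-1}\log((\lambda_1-\lambda_0)n^\alpha)$. The equation for $\zeta$ reads $e^{\lambda_1\zeta}(1-e^{(\lambda_0-\lambda_1)\zeta})=e^{\lambda_1\tau}$. Together with \eqref{eq:nu}, it gives, uniformly for $|t-\zeta|\le1$,
\begin{equation}\label{eq:orders}
|\zeta-\tau|\le Cn^{-\alpha},\qquad V(t)\asymp n^\alpha,\qquad \Phi_0(t)\asymp n^{1-\alpha\rho},\qquad \frac{F_j(t)}{AV(t)^j}\to\frac1{\rho+j}.
\end{equation}
For all $t$ we have $\operatorname{Var}Z_0(t)=\sigma_0^2\Phi_0(t)(1-e^{\lambda_0t})$. The characteristic function of $g_v$ satisfies $|\hat g_v(\omega)|^{-2}=1+2v(1+v)(1-\cos\omega)$, so
\begin{equation}\label{eq:cf}
1-|\hat g_v(\omega)|\ge c\min\{1,v^2\omega^2\},\qquad|\omega|\le\pi.
\end{equation}

Write $\dtv(P,P')=\frac12\|P-P'\|$ and $H(f,f')^2=\int(\sqrt f-\sqrt{f'})^2$. Le Cam's inequality \cite[Section 2.4]{T} states that $\dtv\le\sqrt{1-\mathcal A^2}$, where $\mathcal A=\int\sqrt{dP\,dP'}$. For Poisson processes with integrable intensities $f,f'$ we have $\mathcal A=e^{-H(f,f')^2/2}$, and hence $\dtv\le H(f,f')$. For samples of size $n$ from densities $f,f'$ we have $\mathcal A=(1-H(f,f')^2/2)^n$, and hence $\dtv\le\sqrt nH(f,f')$. For a smooth path of positive functions $f_s$, the Cauchy--Schwarz inequality gives
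\begin{equation}\label{eq:path}
H(f_0,f_1)^2\le\sup_{0\le s\le1}\int f_s\,(\partial_s\log f_s)^2.
\end{equation}

Let $\QQ$ denote the model in which clones are founded at the deterministic rate $\iota(t)=n^{-\alpha}\Phi_0(t)$, independently of the process $Z_0$.

\begin{lemma}\label{lem:dec}
The laws of the entire process satisfy $\dtv(\PP,\QQ)^2\le Cn^{-\alpha}\log n$.
\end{lemma}
\begin{proof}
Given the path of $Z_0$, the two models differ only in the intensity of a Poisson process. Also,
\[
\EE\big(\sqrt{Z_0(t)}-\sqrt{\Phi_0(t)}\big)^2\le\min\{\operatorname{Var}Z_0(t)/\Phi_0(t),\ 2\Phi_0(t)\}.
\]
By Jensen's inequality, $\dtv^2\le n^{-\alpha}\int_0^\infty\min\{\sigma_0^2,2ne^{\lambda_0t}\}\,dt\le Cn^{-\alpha}\log n$.
\end{proof}

It therefore suffices to prove every theorem under $\QQ$, and \emph{we work under $\QQ$ from now on}. By the marking theorem for Poisson processes, $\bN(t)$ has law $p_t$. Given $(\gamma,\bN(\gamma))=(t,x)$, the variable $Z_0(\gamma)$ has the law of $Z_0(t)$.

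\begin{lemma}\label{lem:sens}
Let $|t-\zeta|\le1$ and suppose $\Phi=\Phi_0(t)\to\infty$. Then $(Z_0(t)-\Phi)/(\sigma_0\sqrt\Phi)\Rightarrow\mathcal N(0,1)$, and $\QQ(Z_0(t)=k)\ge c/\sqrt\Phi$ for all integers $k$ with $|k-\Phi|\le\sqrt\Phi$.
\end{lemma}
\begin{proof}
The variable $Z_0(t)$ is a sum of $n$ independent variables with law \eqref{eq:kendall}, where $c\le v\le C$. Each has third moment $O(e^{\lambda_0t})$, so Lyapunov's ratio is $O(\Phi^{-1/2})$ and the central limit theorem holds. By \eqref{eq:cf}, the characteristic function of the sum has modulus at most $(1-ce^{\lambda_0t}\omega^2)^n\le e^{-c\Phi\omega^2}$ on $[-\pi,\pi]$. Fourier inversion and dominated convergence then show that $\sigma_0\sqrt\Phi\,\QQ(Z_0(t)=k)$ differs from the standard normal density at $(k-\Phi)/(\sigma_0\sqrt\Phi)$ by $o(1)$, uniformly in $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mom}}\label{sec:mom}

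The generator of a resistant clone maps $\binom kj$ to
\[
r_1k\binom k{j-1}-d_1k\binom{k-1}{j-1}=j\lambda_1\binom kj+(j-1)r_1\binom k{j-1}.
\]
New clones arrive at a deterministic rate, and all moments are finite. Define
\[
Y_j(t)=\frac{S_j(t)-F_j(t)}{\sqrt A\,V(\zeta)^j},\qquad (Dy)_j=j\lambda_1y_j+\frac{(j-1)r_1}{V(\zeta)}y_{j-1},\qquad1\le j\le6.
\]
It follows that $\mathcal M(t)=e^{-(t-\zeta)D}Y(t)$ is a martingale.

In particular, $e^{-\lambda_1t}(Z_1(t)-F_1(t))$ is a martingale. Its variance is $e^{-2\lambda_1t}(F_1(t)+2F_2(t))$, which is at most $Cn^{1-\alpha}$ by \eqref{eq:nu}. Fix $L\ge1$ and put $\eta=\lambda_1La_n/2$. By Doob's inequality, this martingale is bounded in modulus by $\eta ne^{-\lambda_1\zeta}$ at all times, except with probability $C/L^2$. Since $e^{-\lambda_1t}F_1(t)$ increases, on that event
\[
Z_1(t)\le(1+\eta)ne^{\lambda_1(t-\zeta)}\ \text{ for }t\le\zeta,\qquad Z_1(t)\ge(1-\eta)ne^{\lambda_1(t-\zeta)}\ \text{ for }t\ge\zeta.
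\]
For small $\eta>0$ we have $(1+\eta)e^{-2\eta}<1<(1-\eta)e^{2\eta}$. Hence
\begin{equation}\label{eq:gamma}
\QQ(|\gamma-\zeta|>La_n)\le C/L^2,\qquad Z_1(\zeta+1)-n\to\infty\text{ in probability}.
\end{equation}

The joint cumulant of $S_{j_1}(t),\dots,S_{j_m}(t)$ is $\sum_k\nu_k(t)\prod_i\binom k{j_i}$. With $J=\sum_ij_i$, the product is a linear combination of $\binom k1,\dots,\binom kJ$ in which the last coefficient is $J!/\prod_ij_i!$. By \eqref{eq:orders}, for $|t-\zeta|\le1$,
\[
\operatorname{Cov}(Y_i(t),Y_j(t))=e^{(i+j)\lambda_1(t-\zeta)}\Sigma_{ij}+o(1),
\]
and the cumulants of $Y(t)$ of order $m\ge3$ are $O(A^{1-m/2})$. Thus $Y(\zeta)\Rightarrow\mathcal N(0,\Sigma)$.

Since $D=\operatorname{diag}(j\lambda_1)+o(1)$, the covariance matrices of $\mathcal M(\zeta-1)$ and $\mathcal M(\zeta+1)$ both tend to $\Sigma$. Therefore $\EE|\mathcal M(\zeta+1)-\mathcal M(\zeta-1)|^2\to0$, and Doob's inequality gives $\sup_{|t-\zeta|\le1}|\mathcal M(t)-\mathcal M(\zeta)|\to0$ in probability. By \eqref{eq:gamma}, $Y(\gamma)=Y(\zeta)+o_P(1)$ and $V(\gamma)/V(\zeta)=1+o_P(1)$, which proves the convergence. Finally,
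\[
\Sigma_{ij}=\int_0^1\!\!\int_0^\infty\frac{(xy)^i}{i!}\frac{(xy)^j}{j!}\,e^{-x}y^{\rho-1}\,dx\,dy
\]
is a Gram matrix of linearly independent functions. \qed

\subsection{Proof of Theorem \ref{thm:law}}\label{sec:law}

Put $T=\zeta+1$. We show that $\pi_n$ asymptotically dominates $G_n$, and then that $G_n$ has mass at least $1-o(1)$. The first part is the classical idea of time reversal, written in terms of the forward equation.

\emph{Step 1: flows into a configuration.} Let $q_t(x',x)$ be the transition rates of $\bN$. For $t>0$ let
\[
R_t^\pm(x)=\frac1{p_t(x)}\sum_{|x'|=|x|\pm1}p_t(x')q_t(x',x).
\]
Listing the possible births, deaths and founding events gives
\[
R_t^-(x)=\frac{\iota(t)x_1}{\nu_1}+r_1\sum_{k\ge2}(k-1)x_k\frac{\nu_{k-1}}{\nu_k},\qquad
R_t^+(x)=d_1\nu_1+d_1\sum_{k\ge1}(k+1)x_k\frac{\nu_{k+1}}{\nu_k}.
\]
By \eqref{eq:nu}, $\nu_k$ decreases in $k$. Hence
\begin{equation}\label{eq:flows}
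R_t^-(x)\ge r_1(|x|-I(x)),\qquad R_t^+(x)\le d_1(|x|+I(x)+\nu_1).
\end{equation}
Fix $\beta\in(d_1/r_1,1)$ and $\epsilon>0$ with $d_1(1+4\epsilon)<\beta r_1(1-2\epsilon)$. In Steps 1 and 2, constants may depend on $\beta$ and $\epsilon$. The variable $I(\bN(t))$ is Poisson with mean $\sum_k\nu_k\le n^{1-\alpha}/|\lambda_0|$. So $\nu_1\le\epsilon n$ and
\begin{equation}\label{eq:many}
\sup_t\QQ\big(I(\bN(t))>\epsilon n\big)\le e^{-cn}.
\end{equation}
By \eqref{eq:flows}, $R_t^+(x)\le\beta R_t^-(x)$ whenever $|x|\ge n/2$ and $I(x)\le\epsilon n$.

\emph{Step 2: comparison.} On the finite set $\{|x|<n\}$, the function $m_t(x)=\QQ(\bN(t)=x,\gamma>t)$ solves $\dot m_t=\mathcal L_t^*m_t$, where $\mathcal L_t^*$ is the forward operator of the chain killed at $\gamma$. Let $\bar m_t(x)=p_t(x)(1-\beta^{n-|x|})$. This function vanishes at $|x|=n$, and $\bar m_0\le m_0$. The forward equation for $p_t$ gives
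\begin{align*}
\Delta_t(x):=(\partial_t\bar m_t-\mathcal L_t^*\bar m_t)(x)&=\sum_{x'\ne x}p_t(x')q_t(x',x)\big(\beta^{n-|x'|}-\beta^{n-|x|}\big)\\
&=(1-\beta)\beta^{n-|x|-1}p_t(x)\big(R_t^+(x)-\beta R_t^-(x)\big).
\end{align*}
By Step 1, this is positive only if $|x|<n/2$ or $I(x)>\epsilon n$. Since $R_t^+\le Cn$, we obtain $\sum_x\Delta_t(x)^+\le Cn(\beta^{n/2}+e^{-cn})$. The killed evolution preserves positivity and does not increase mass. Duhamel's formula therefore yields, for $t\le T$,
\[
\sum_{|x|<n}\big(\bar m_t(x)-m_t(x)\big)^+\le\int_0^t\sum_x\Delta_s(x)^+\,ds\le e^{-cn}.
\]

For $|x|=n$ we have $\pi_n(dt,x)=\sum_{|x'|=n-1}m_t(x')q_t(x',x)\,dt$. With $\bar m_t$ in place of $m_t$, the sum equals $(1-\beta)p_t(x)R_t^-(x)$. This is at least $(1-\beta)(1-\epsilon)r_1n\,p_t(x)$ when $I(x)\le\epsilon n$. The total rate out of each $x'$ is at most $Cn$, so by \eqref{eq:many},
\[
\big\|\big((1-\beta)(1-\epsilon)\kappa\,G_n-\pi_n\big)^+\big\|\le CnTe^{-cn}\to0.
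\]
The factor $(1-\beta)(1-\epsilon)\kappa$ tends to $1$ as $\beta\downarrow d_1/r_1$ and $\epsilon\downarrow0$. It follows that $\limsup\|G_n\|\le1$ and $\|(G_n-\pi_n)^+\|\to0$.

\emph{Step 3: total mass.} Now fix $\beta\in(0,d_1/r_1)$ and let $\varphi(z)=\beta^{(z-n)^+}$. Apply the generator of $Z_1$ to $\varphi$. The result is $0$ for $z<n$ and $-(1-\beta)(r_1n+\iota(t))$ for $z=n$. For $z>n$ it is
\[
(1-\beta)\varphi(z)\big((d_1/\beta-r_1)z-\iota(t)\big)\ge0,
\]
because $\iota(t)\le n^{1-\alpha}$. Dynkin's formula gives
\[
1-\EE\varphi(Z_1(T))\le(1-\beta)(r_1n+n^{1-\alpha})\int_0^T\QQ(Z_1(t)=n)\,dt=\big((1-\beta)\kappa+o(1)\big)\|G_n\|.
\]
The left side tends to $1$ by \eqref{eq:gamma}. Letting $\beta\uparrow d_1/r_1$ gives $\liminf\|G_n\|\ge1$. Thus
\[
\|\pi_n-G_n\|=1-\|G_n\|+2\|(G_n-\pi_n)^+\|\to0,
\]
as claimed. \qed

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:clt}}\label{sec:upper}

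In this section $V=V(\gamma)$ and $Z_0=Z_0(\gamma)$. Put
\[
\hat y=(w_1,\ w_2/V,\ w_3/V,\ w_4/V^2),\qquad y=(\rho,\ 1-\kappa/V,\ \rho,\ \kappa/V).
\]

\begin{lemma}\label{lem:system}
The matrix $M$ is invertible and $\Gamma$ is positive definite. With probability tending to one, \eqref{eq:system} has a unique solution, and $\sqrt A(\hat y-y)\Rightarrow\mathcal N(0,\Gamma)$.
\end{lemma}
\begin{proof}
Suppose $Mz=0$. As a rational function of $j$, the expression $(Mz)_j$ has a numerator of degree at most three and four zeros, so it vanishes identically. Its residues at $-\rho-2$ and $-\rho$ are $-z_1$ and $-\rho z_4$. Hence $z_1=z_4=0$, and then $z_2=z_3=0$. The matrix $B$ has rank four, so $\Gamma$ is positive definite.

Let $\hat f_j=S_j(\gamma)/(AV^j)$, $f_j=F_j(\gamma)/(AV^j)$ and $e=\hat f-f$. Define
\[
(\hat Mz)_j=-z_1\hat f_{j+2}+\big((j+1)z_2+z_3\big)\hat f_{j+1}+jz_4\hat f_j.
\]
Then \eqref{eq:system} reads $(\hat M\hat y)_j=(j+2)\hat f_{j+2}$. By Theorem \ref{thm:mom} and \eqref{eq:orders}, $\sqrt Ae\Rightarrow\mathcal N(0,\Sigma)$ and $\hat M\to M$ in probability. Subtracting the identity of Proposition \ref{prop:rec} gives
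\[
(\hat M(\hat y-y))_j=(j+2+\rho)e_{j+2}-\big((j+1)y_2+y_3\big)e_{j+1}-jy_4e_j=(Be)_j+o_P(A^{-1/2}),
\]
and the lemma follows.
\end{proof}

Since $\hat V/V=\hat y_3/\hat y_1$ and $w_4/\hat V=(V/\hat V)V\hat y_4$, the lemma implies
\begin{equation}\label{eq:basic}
\hat\rho-\rho=O_P(a_n),\qquad\frac{\hat V}V=1+O_P(a_n),\qquad\frac{w_4}{\hat V}-\kappa=V(\hat y_4-y_4)+O_P(a_n+n^\alpha a_n^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $b(x)=\min\{1,n^{-(1-\alpha x)/2}\}$, so that $b_n=b(\bar\rho)$. By \eqref{eq:basic}, $n^{|\hat\rho-\rho|}\to1$ in probability. So, with probability tending to one, $b(\rho)\le2b_n$ on $\{\hat\rho\le3\}$ and $b(3)\le2b_n$ on $\{\hat\rho>3\}$. Along a subsequence, $n^{1-\alpha\rho}$ either tends to infinity or stays bounded. We prove in three cases that
\begin{equation}\label{eq:kaperr}
\log(\hat\kappa/\kappa)=O_P(\varepsilon_n).
\end{equation}

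\emph{Case 1: $\hat\rho\le3$ and $n^{1-\alpha\rho}\to\infty$.} Chebyshev's inequality, applied conditionally on $\gamma$, gives $Z_0/\Phi_0(\gamma)=1+O_P(b(\rho))$. In particular, $Z_0>0$ with probability tending to one. Moreover,
\begin{equation}\label{eq:clock}
\frac1{\hat\rho}\log\frac n{Z_0}-\lambda_1\gamma=-\lambda_1\gamma\,\frac{\hat\rho-\rho}{\hat\rho}-\frac1{\hat\rho}\log\frac{Z_0}{\Phi_0(\gamma)}=O_P\big(a_n\log n+b(\rho)\big).
\end{equation}
Since $\kappa=V/(e^{\lambda_1\gamma}-1)$, the same bound holds for $\log(\tilde\kappa/\kappa)$. It tends to zero and $\kappa\ge1+c$, so $\hat\kappa=\tilde\kappa$ with probability tending to one. This proves \eqref{eq:kaperr}. It also gives $\hat\lambda_0-\lambda_0=\gamma^{-1}\log(Z_0/\Phi_0(\gamma))=O_P(b_n/\log n)$.

\emph{Case 2: $\hat\rho\le3$ and $n^{1-\alpha\rho}$ is bounded.} Here $b(\rho)$ is bounded below, so it suffices to show $\hat\kappa=O_P(1)$. This is clear if $Z_0=0$. Markov's inequality gives $Z_0/\Phi_0(\gamma)=O_P(1)$. So if $Z_0>0$, the first equality in \eqref{eq:clock} gives $\hat\rho^{-1}\log(n/Z_0)\ge\lambda_1\gamma-O_P(1)$, and hence $\tilde\kappa=O_P(1)$.

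\emph{Case 3: $\hat\rho>3$.} Note that $b(3)=\min\{1,n^\alpha a_n\}$ and that $n^\alpha a_n\asymp(\hat V^3/n)^{1/2}$ with probability tending to one. If $\hat V^3\le n$, then \eqref{eq:basic} gives $|\hat\kappa-\kappa|\le|\tilde\kappa-\kappa|=O_P(n^\alpha a_n)=O_P(b(3))$. If $\hat V^3>n$, then $\hat\kappa=1$ and $b(3)\ge c$. As $\hat\kappa,\kappa\ge1$, \eqref{eq:kaperr} follows.

The function $x\mapsto\log(1+e^x)$ is $1$-Lipschitz, so in all cases
\[
\gamma|\hat\lambda_1-\lambda_1|\le|\log(\hat V/V)|+|\log(\hat\kappa/\kappa)|=O_P(\varepsilon_n).
\]
With \eqref{eq:kaperr}, this gives the rates for $\lambda_1,r_1,d_1$. In Cases 2 and 3 we have $a_n\log n=O(b_n)$, and therefore $\hat\lambda_0-\lambda_0=O_P(a_n+\varepsilon_n/\log n)=O_P(b_n/\log n)$.

For $\alpha$, let $\Lambda(l_0,l_1)=\log\int_0^\gamma e^{l_1s+l_0(\gamma-s)}\,ds$. By definition, $\hat\alpha\log n=\Lambda(\hat\lambda_0,\hat\lambda_1)$. By Theorem \ref{thm:mom}, $n=S_1(\gamma)=F_1(\gamma)(1+O_P(a_n))$, and $F_1(\gamma)=n^{1-\alpha}e^{\Lambda(\lambda_0,\lambda_1)}$. Hence
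\begin{equation}\label{eq:alpha}
(\hat\alpha-\alpha)\log n=\Lambda(\hat\lambda_0,\hat\lambda_1)-\Lambda(\lambda_0,\lambda_1)+O_P(a_n).
\end{equation}
Both partial derivatives of $\Lambda$ lie in $[0,\gamma]$, so this is $O_P(\varepsilon_n)$. Finally, for fixed $\theta$, $\varepsilon_n\to0$ exactly when $\alpha\bar\rho<1$, which is \eqref{eq:threshold}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Here $\varepsilon_n\to0$, $a_n=o(\varepsilon_n)$, and $s_n\asymp\varepsilon_n$ by \eqref{eq:orders}. Let $E=\gamma(\hat\lambda_1-\lambda_1)=O_P(\varepsilon_n)$. The identity $\hat\kappa(e^{\hat\lambda_1\gamma}-1)=\hat V$ gives
\[
\frac{\hat\kappa-\kappa}\kappa=-E+o_P(\varepsilon_n),\qquad\frac{\hat r_1-r_1}{r_1}=-E+o_P(\varepsilon_n).
\]
Near $(\lambda_0,\lambda_1)$, the partial derivatives of $\Lambda$ are $O(1)$ and $\gamma+O(1)$. So \eqref{eq:alpha} gives $(\hat\alpha-\alpha)\log n=E+o_P(\varepsilon_n)$. It remains to show that $E/s_n\Rightarrow\mathcal N(0,1)$.

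If $\rho<3$, then with probability tending to one Case 1 applies and $E$ equals the left side of \eqref{eq:clock}. For $\rho\le1$, the term containing $Z_0$ is $O_P(a_n)$, and the claim follows from Lemma \ref{lem:system} and $\lambda_1\gamma\sim\alpha\log n$. For $1<\rho<3$, the term containing $\hat\rho-\rho$ is $o_P(\varepsilon_n)$, and the claim follows from Lemma \ref{lem:sens}. If $\rho>3$, then $\alpha<1/3$, so $\hat\kappa=w_4/\hat V$ with probability tending to one. The claim follows from \eqref{eq:basic} and Lemma \ref{lem:system}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We change $\kappa$ while keeping the number and the scale of the clones almost fixed. For $h>0$, set
\begin{equation}\label{eq:pert}
\kappa'=\kappa e^h,\qquad\lambda_1'=\lambda_1-\frac h\tau,\qquad r_1'=\kappa'\lambda_1',\qquad d_1'=r_1'-\lambda_1',\qquad\alpha'=\alpha-\log_n\frac{r_1'}{r_1}.
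\end{equation}
Then $A'=A$. For fixed $u\in(0,1]$, we complete this to a parameter $\theta'=\theta'_n$ in one of two ways:
\begin{itemize}
\item[(I)] $h=ub_n$ and $(r_0',d_0')=(\lambda_1'/\lambda_1)(r_0,d_0)$, so that $\rho'=\rho$;
\item[(II)] $h=ua_n\log n$ and $(r_0',d_0')=(r_0,d_0)$, so that $|\rho'-\rho|\le Cua_n$.
\end{itemize}
In both cases $\theta'$ stays in a compact subset of $\Theta$. Primes denote quantities computed at $\theta'$.

\begin{lemma}\label{lem:close}
In both cases, the laws of $\mathcal D_n$ under $\theta$ and $\theta'$ satisfy $\dtv\le Cu^{2/3}+o(1)$.
\end{lemma}
\begin{proof}
Fix $L\ge1$ and let $W=[\zeta-La_n,\zeta+La_n]$. All estimates below are uniform in $t\in W$.

\emph{Step 1: the clone size intensities.} By \eqref{eq:pert}, $V'(t)+\kappa'=(V(t)+\kappa)e^{h(1-t/\tau)}$. With \eqref{eq:orders}, this gives
\begin{equation}\label{eq:V}
|\log(V'(t)/V(t))|\le Ch\big(La_n/\log n+n^{-\alpha}\big).
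\end{equation}
In particular, \eqref{eq:nu} gives $F_1'(\zeta)/n\to1$. Since $\log F_1'(t)$ increases at rate at least $\lambda_1'$, we have $\zeta'-\zeta\to0$.

Write $\nu_k(t)=\int_0^1\phi(y,k)\,dy$, where, with $V=V(t)$ and $v=Vy$,
\[
\phi(y,k)=A\Big(\frac{v+\kappa}{V+\kappa}\Big)^\rho\frac V{1+v}\,g_v(k).
\]
By the Cauchy--Schwarz inequality, $H_t:=H(\nu(t),\nu'(t))\le H(\phi,\phi')$. We interpolate $(\log V,\rho,\kappa)$ linearly between the two parameter values. Let $z=(1+v)/(1+V)$, so that $z\le(v+\kappa)/(V+\kappa)\le\kappa z$. Direct differentiation gives
\[
|\partial_\rho\log\phi|\le|\log z|,\qquad|\partial_\kappa\log\phi|\le\frac C{n^\alpha z},\qquad|V\partial_V\log\phi|\le C+\frac{|k-v|}{1+v}.
\]
The last bound has a bounded second moment under $g_v$. Moreover, $\sum_k\phi(y,k)\,dy\le CAz^{\rho-1}dz$ on the range $1/(1+V)\le z\le1$. This holds along the whole path with the unperturbed exponent $\rho$, because $n^{|\rho'-\rho|}\to1$. Define
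\[
J_n=n^{-2\alpha}\int_{n^{-\alpha}}^1z^{\rho-3}\,dz.
\]
Elementary bounds on the integrand give
\[
cn^{-2\alpha}\le J_n\le\min\big\{n^{\alpha(1-\bar\rho)},\ n^{-\alpha\min\{\rho,2\}}\log n\big\}.
\]
Now \eqref{eq:path} and \eqref{eq:V} yield
\[
H_t^2\le Cn^{1-\alpha}\big((\rho'-\rho)^2+h^2J_n\big)+CL^2/\log^2n.
\]
In case (I), $n^{1-\alpha}h^2J_n\le u^2b_n^2n^{1-\alpha\bar\rho}\le u^2$. In case (II), $n^{1-\alpha}h^2J_n=u^2J_n\log^2n\to0$ and $n^{1-\alpha}(\rho'-\rho)^2\le Cu^2$. In both cases, $H_t\le Cu+o(1)$.

\emph{Step 2: restriction to $|x|=n$.} Let $\bar p$ and $\bar p'$ be the product Poisson laws with means $\nu_k(t)/2$ and $\nu_k'(t)/2$. Under $\bar p$, the characteristic function of $|x|$ has modulus $\exp(-\frac12\sum_k\nu_k(1-\cos k\omega))$. In the mixture \eqref{eq:nu}, the geometric laws with $v\in[V/2,V]$ have total weight at least $cA$. By \eqref{eq:cf} and Fourier inversion,
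\[
\sup_m\bar p\{|x|=m\}\le\int_{-\pi}^\pi e^{-cA\min\{1,V^2\omega^2\}}\,d\omega\le\frac C{V\sqrt A}\le\frac C{na_n}.
\]
The same bound holds for $\bar p'$. We have the convolution identity $p_t-p_t'=(\bar p-\bar p')*(\bar p+\bar p')$, and $\|\bar p-\bar p'\|\le2H_t$. Hence
\[
\sum_{|x|=n}|p_t(x)-p_t'(x)|\le\frac{CH_t}{na_n}.
\]
We multiply by $\lambda_1n$, integrate over $W$, and use $\lambda_1'/\lambda_1\to1$. By Theorem \ref{thm:law}, applied at $\theta$ and at $\theta'$, the restriction of $\pi_n-\pi_n'$ to $\{t\in W\}$ has norm at most $CLu+o(1)$. With \eqref{eq:gamma},
\[
\dtv(\pi_n,\pi_n')=\|(\pi_n-\pi_n')^+\|\le CLu+C/L^2+o(1).
\]

\emph{Step 3: the sensitive cells.} In case (II), the law of $Z_0(t)$ is unchanged. In case (I), the ratio $r_0/d_0$ is unchanged, so the law $P(k)$ of one sensitive lineage changes only through $s=|\lambda_0|t$. Here $|s'-s|=\rho ht/\tau\le Ch$. By \eqref{eq:kendall}, $|\partial_s\log P(k)|\le Ck$ for $k\ge1$, and $|\partial_s\log P(0)|\le Ce^{-s}$. Thus \eqref{eq:path} gives $H(P,P')^2\le Ch^2e^{\lambda_0t}$. There are $n$ independent lineages, so the two laws of $Z_0(t)$ satisfy
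\[
\dtv^2\le Ch^2n^{1-\alpha\rho}\le Cu^2.
\]
Combining this with Step 2 and \eqref{eq:gamma}, the laws of $\mathcal D_n$ satisfy $\dtv\le C(Lu+L^{-2})+o(1)$. Take $L=u^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) We use Le Cam's two-point method \cite[Chapter 2]{T}. Take construction (I) if $\psi=\lambda_0$ or $\rho>1$, and construction (II) otherwise. Choose $u$ so small that, for large $n$, $\theta_n'\in O$ and the distance in Lemma \ref{lem:close} is at most $1/3$. By \eqref{eq:pert},
\[
|r_1'-r_1|\asymp|d_1'-d_1|\asymp h,\qquad|\lambda_1'-\lambda_1|\asymp|\alpha'-\alpha|\asymp h/\log n,
\]
and in case (I) also $|\lambda_0'-\lambda_0|\asymp h/\log n$. Hence $|\psi(\theta_n')-\psi(\theta)|\ge cu\,\delta_n^\psi(\theta)$. Since $\alpha'-\alpha$ and $\rho'-\rho$ are $O(1/\log n)$, we also have $\delta_n^\psi(\theta_n')\asymp\delta_n^\psi(\theta)$. For small $\eta$, the events $\{|T_n-\psi(\vartheta)|<\eta\delta_n^\psi(\vartheta)\}$ for $\vartheta=\theta$ and $\vartheta=\theta_n'$ are therefore disjoint. The two error probabilities thus sum to at least $1-\dtv\ge2/3$.

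(b) We adapt the averaging idea behind Le Cam's theorem that superefficiency occurs only on null sets; see \cite[Section 8.6]{vdV}. Use the smooth coordinates $(\alpha,\lambda_1,\rho,\log\kappa,r_0/d_0)$ on $\Theta$, and write $|\cdot|$ for Lebesgue measure. The set in question is Borel. If it is not null, it contains a compact set $K$ with $|K|>0$ that lies in the interior of a compact box in $\Theta$.

On $K$ we have $b_n=1$. Construction (I) with $h=u$ defines a map $\Psi_n:\theta\mapsto\theta'$ on the box. By \eqref{eq:pert} and the formula for $\tau$, it converges in $C^1$ to the translation by $u$ in the coordinate $\log\kappa$. For large $n$ it is thus injective, with Jacobian in $[3/4,2]$.

Choose an open set $O\supset K$ with $|O\setminus K|<|K|/4$. Then choose $u$ so small that, for large $n$, $\Psi_n(K)\subset O$ and the distance in Lemma \ref{lem:close} is at most $1/2$ on $K$. We obtain $|\Psi_n(K)\cap K|\ge|K|/2$, so the set $K_n=K\cap\Psi_n^{-1}(K)$ has measure at least $|K|/4$.

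Each of $r_1$, $d_1$ and $\alpha\log n$ changes under $\Psi_n$ by more than $2\eta$, for a fixed $\eta>0$. Let $f_n(\theta)$ be the $\PP_\theta$-probability that $T_n$ misses its target by more than $\eta$. As in (a), $f_n+f_n\circ\Psi_n\ge1/2$ on $K$. Consequently,
\[
\frac{|K|}8\le\int_{K_n}(f_n+f_n\circ\Psi_n)\le\frac73\int_Kf_n.
\]
The right side tends to zero by dominated convergence, which is a contradiction.

(c) Under $\QQ$, the pair $(\gamma,\bN(\gamma))$ has the same law at $\theta$ and $\theta'$, and so does not distinguish them. Let $|t-\zeta|\le1$. If $\alpha\rho<1$, Lemma \ref{lem:sens} shows that the two laws of $Z_0(t)$ have common mass at least $c$. If $\alpha\rho\ge1$, both give mass at least $(1-e^{\lambda_0t})^n\ge c$ to zero. By \eqref{eq:gamma}, the laws of $\mathcal D_n$ satisfy $\limsup\dtv<1$. An estimator of $r_0$ that is consistent at both points would force $\dtv\to1$.
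\end{proof}

\end{document}
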